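# Sharp Limits of Ordering-Based Mean Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Phan, Thomas and Learned-Miller turn any ordering of the samples into an upper confidence bound for the mean of a distribution on $[0,1]$, and show that one ordering gives a bound at least as tight as Anderson's. We determine how much can be gained from other orderings. Fix the confidence level of their construction and let the sample size $n$ be large. If $\kappa>2\gamma$, then *every* monotone bound with error probability at most $n^{-\kappa}$ is dominated by a member of their family. If $\kappa<2\gamma$, we construct such a bound that *no* member dominates. Here $\gamma\in(1/2,1]$ is the Mallein–Miłoś exponent for a random walk staying above a frozen independent copy of itself. For Gaffke's bound, the threshold is $\kappa=1/2$. We also find the best width the family can achieve. Over distributions with standard deviation $\sigma$, where $\sigma\to0$ and $n\sigma^2\ge\ln^8n$, the best member exceeds the mean by $(1+o(1))\,\sigma\sqrt{\ln(1/\sigma^2)/n}$ in the worst case. In particular, for large $n$ no member dominates the bound of Maurer and Pontil.

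## 1 Introduction

Let $\mathbf X=(X_1,\dots,X_n)$ be an i.i.d. sample from an unknown distribution $F$ on $[0,1]$ with mean $\mu_F$. We call an upper confidence bound $B:[0,1]^n\to\mathbb R$ **$\beta$-valid** if it has guaranteed coverage $1-\beta$:

$$\mathbb P_F\big(B(\mathbf X)<\mu_F\big)\le\beta\quad\text{for every }F\text{ on }[0,1].$$

A bound is **monotone** if it is symmetric and nondecreasing in each observation. One bound **dominates** another if it is no larger on any sample.

Phan, Thomas and Learned-Miller (2021) associate an $\alpha$-valid bound $b^\alpha_T$ with every function $T$ on samples. They prove that when $T$ is Anderson's bound, the output $b^\alpha_T$ dominates the input. Since $T$ is arbitrary, this raises two questions. Which other bounds can be dominated in this way? How tight is the best member of the family? We give three answers.

1. **All monotone bounds** (Theorem 2.5 and Corollary 2.6). There is an explicit distribution function $H_n$ such that, for every $n$, each monotone $\beta$-valid bound is dominated by a member at level $\alpha$ whenever $\alpha\ge H_n(\beta)$. We construct examples showing that $H_n$ is optimal up to an additive $o(1)$, uniformly in $\beta$. For fixed $\alpha$, the transition occurs at $\beta=n^{-2\gamma+o(1)}$, where $1<2\gamma\le2$.

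2. **The best width** (Theorem 3.3). For fixed $\alpha$ and standard deviations $\sigma\to0$ with $n\sigma^2\ge\ln^8n$, the minimax excess of $b^\alpha_T$ over the mean is asymptotic to $\sigma\sqrt{\ln(1/\sigma^2)/n}$. An explicit ordering attains this without knowing $\sigma$.

3. **Gaffke's bound** (Theorem 4.2). For fixed $\alpha$ and large $n$, Gaffke's bound with error probability $n^{-\kappa}$ is dominated by a member if $\kappa>1/2$, and by none if $\kappa<1/2$.

The negative results allow the ordering to depend arbitrarily on $n$ and $\alpha$. They are asymptotic, and the examples depend on $n$, so they do not conflict with the small-sample simulations of Phan et al. We next describe the earlier work.

### 1.1 Bounds built from an ordering

**Anderson's bound and its refinement.** Anderson (1969) maximizes the mean over a confidence band for the CDF. Phan et al. (2021) dominate Anderson's bound for each choice of band, and through it Hoeffding's (1963) bound when $\alpha\le1/2$. One implication of our Lemma 2.1 is an abstract form of their argument.

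**Optimal bounds for a given ordering.** Buehler (1957) describes the smallest valid bound consistent with a fixed ordering. Learned-Miller and Bissias (2025), Bissias and Learned-Miller (2026), and Phan and Learned-Miller (2026) develop this theory for the mean. Sets of samples lying below the observed one, which we use in Section 2, appear in the auditing bounds of Fienberg, Neter and Leitch (1977). We know of no earlier result showing that the family $b^\alpha_T$ reaches all monotone bounds, or giving its optimal dependence on the variance.

### 1.2 Bounds that adapt to the variance

**Maurer and Pontil.** The empirical Bernstein bound of Maurer and Pontil (2009) exceeds the sample mean by $O(\hat\sigma/\sqrt n+1/n)$, where $\hat\sigma^2$ is the sample variance. It is looser than the new bounds in the simulations of Phan et al. We show that every ordering nevertheless loses to it by a factor of order $\sqrt{\ln n}$ on some distribution.

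**Gaffke's bound.** The bound of Gaffke (2005), also studied by Learned-Miller and Thomas (2019), was proved valid by Vlassis and Thomas (2026). Ming et al. (2026) show that it is asymptotically efficient, although inadmissible. It dominates every $b^\alpha_T$ at the same level. Our results measure how much of this advantage survives the best choice of $T$.

### 1.3 Results on random walks

Mallein and Miłoś (2018) show that, given the path of one random walk, an independent copy stays above it for $k$ steps with probability $k^{-\gamma+o(1)}$, where $\gamma>1/2$. We do not know the exact value of $\gamma$. We also use the description of the convex minorant of a random walk that goes back to Sparre Andersen and Spitzer, in the form given by Abramson and Pitman (2011). The logarithmic growth of statistics of this minorant is classical; see Groeneboom and Pyke (1983).

## 2 The Reach of the Family

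Put $N=n+1$. Bold letters denote vectors, and all orderings and bounds are Borel functions. The order statistics of $\mathbf x\in[0,1]^n$ are $x_{(1)}\le\dots\le x_{(n)}$, and $x_{(N)}=1$. We write $\mathbf x\preceq\mathbf z$ if $x_{(i)}\le z_{(i)}$ for all $i$. Let

$$\Delta=\{\mathbf u:0\le u_1\le\dots\le u_n\le1\},$$

with the conventions $u_0=0$ and $u_N=1$. Let $\mathbf U$ be uniform on $\Delta$, that is, a sorted uniform sample.

**The family.** The induced mean is

$$m(\mathbf x,\mathbf u)=\sum_{i=1}^Nx_{(i)}(u_i-u_{i-1})=1-\sum_{i=1}^nu_i\,(x_{(i+1)}-x_{(i)}).$$

Let $Q(p,Y)=\inf\{y:\mathbb P(Y\le y)\ge p\}$, so that $Q(1-\alpha,Y)\le t$ if and only if $\mathbb P(Y>t)\le\alpha$. For $T:[0,1]^n\to\mathbb R$ and $\alpha\in(0,1)$, the bound of Phan et al. is

$$b^\alpha_T(\mathbf x)=Q\Big(1-\alpha,\ \sup_{\mathbf z\in[0,1]^n:\,T(\mathbf z)\le T(\mathbf x)}m(\mathbf z,\mathbf U)\Big).$$

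**The critical level of a bound.** For $B:[0,1]^n\to\mathbb R$, define

$$\alpha^*(B)=\sup_{t\in\mathbb R}\ \mathbb P\big(\exists\,\mathbf z:\ B(\mathbf z)\le t<m(\mathbf z,\mathbf U)\big).$$

The events here are open in $\Delta$, hence measurable. This quantity eliminates the search over orderings.

**Lemma 2.1.** *The following are equivalent: (i) $b^\alpha_T\le B$ for some $T$; (ii) $\alpha^*(B)\le\alpha$; (iii) $b^\alpha_B\le B$.*

*Proof.* Assume (i) and fix $t$. For each $\mathbf x$ with $B(\mathbf x)\le t$, the open set

$$O_{\mathbf x}=\{\mathbf u:\ m(\mathbf z,\mathbf u)>t\text{ for some }\mathbf z\text{ with }T(\mathbf z)\le T(\mathbf x)\}$$

has probability at most $\alpha$. These sets are totally ordered by inclusion, and their union equals a countable subunion. The union therefore has probability at most $\alpha$. It contains the event in the definition of $\alpha^*(B)$, which proves (ii).

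Taking $t=B(\mathbf x)$ in (ii) gives $b^\alpha_B(\mathbf x)\le B(\mathbf x)$, which is (iii). Clearly (iii) implies (i). ∎

**The dominance probability.** For $\mathbf v\in\mathbb R^n$ and $\beta\in(0,1)$, let

$$\Pi(\mathbf v)=\mathbb P(U_i\le v_i\text{ for all }i\le n),\qquad H_n(\beta)=\mathbb P\big(\Pi(\mathbf U)\le\beta\big).$$

Write $F(\mathbf z)=(F(z_{(1)}),\dots,F(z_{(n)}))$. The quantile transform and the identity $\mu_F=1-\int_0^1F$ give

$$\mathbb P_F(\mathbf X\preceq\mathbf z)=\Pi(F(\mathbf z)),\qquad \mu_F\le m(\mathbf z,F(\mathbf z)).\tag{1}$$

By scaling of volumes, for $\mathbf u\in\Delta$,

$$\Pi(c\mathbf u)=c^n\,\Pi(\mathbf u)\quad\text{whenever }c>0\text{ and }cu_n\le1.\tag{2}$$

Scaling the set $\{\mathbf u\in\Delta:\Pi(\mathbf u)\le\beta\}$ by $c^{1/n}$ then shows that

$$H_n(c\beta)\ge c\,H_n(\beta)\quad\text{for }0<c\le1.\tag{3}$$

### 2.1 Dominating All Monotone Bounds

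We show that the largest critical level of a monotone $\beta$-valid bound is $H_n(\beta)-o(1)$.

#### 2.1.1 Preview of proof

If a monotone bound satisfies $B(\mathbf z)<m(\mathbf z,\mathbf u)$, then it fails with probability at least $\Pi(\mathbf u)$ under some distribution. This gives $\alpha^*(B)\le H_n(\beta)$.

For the converse, we use the concavity of $\ln\Pi$. Take a sample $\mathbf z$ whose gaps are proportional to the gradient of $\ln\Pi$ at $\mathbf u$. A bound can report a value just below $m(\mathbf z,\mathbf u)$ on all samples $\mathbf x\preceq\mathbf z$, at an error cost of about $\Pi(\mathbf u)$. We must do this at once for nearly all $\mathbf u$ with $\Pi(\mathbf u)\le\beta$, and the difficulty is that these costs could add up.

To prevent this, we reduce to finitely many $\mathbf u$ and give each corresponding sample a *tag*, consisting of a few extra gaps. The tags barely change the individual costs. However, they move the samples so far apart that any distribution with a larger mean has an appreciable chance of producing data below at most one of them.

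#### 2.1.2 Main Result

We begin with three lemmas. The first transfers the theorem of Mallein and Miłoś from random walks to order statistics. The precise definition of $\gamma$ and the proof are in the supplementary material.

**Lemma 2.2.** *As $n\to\infty$, $-\ln\Pi(\mathbf U)/\ln n\to2\gamma$ in probability. Moreover, $1/2<\gamma\le1$.*

Put

$$\ell=\ln^2n,\qquad M=\lceil\ell^9\rceil,\qquad r_i=\min(i,N-i),\qquad w_i=\sqrt{r_i}/n.$$

**Definition (Regular vector).** A vector $\mathbf u\in\Delta$ is *regular* if

- (R1) $|u_j-u_i-(j-i)/N|\le\ell\sqrt{j-i}/N$ for $0\le i<j\le N$;
- (R2) $\min(u_i,1-u_i)\ge r_i/(\ell n)$ for $1\le i\le n$;
- (R3) $\Pi(\mathbf u)\ge e^{-\ell}$.

Applying (R1) to the pairs $(0,i)$ and $(i,N)$ gives $|u_i-i/N|\le\ell w_i$. Hence, for large $n$,

$$|u_i-i/n|\le Mw_i.\tag{4}$$

**Lemma 2.3.** *The vector $\mathbf U$ is regular with probability tending to one. For large $n$, the regular vectors can be divided into at most $2^M$ cells so that any $\mathbf u,\mathbf u'$ in the same cell satisfy $|u_i-u_i'|\le3w_i/\ell^3$ for all $i$.*

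*Proof.* Write $U_i=W_i/W_N$, where $W$ is a random walk with standard exponential steps. By Bernstein's inequality and a union bound, there is a constant $c>0$ such that, with probability at least $1-2N^2e^{-c\ell}$,

$$|W_j-W_i-(j-i)|\le\tfrac14\ell\sqrt{j-i}\quad\text{for all }0\le i<j\le N.$$

For large $n$ this implies $W_N\ge N/2$, and then (R1). Daniels' (1945) identity states that $\mathbb P(U_i\ge ai/n\text{ for all }i)=1-a$ for $a\in[0,1]$. By symmetry, (R2) thus fails with probability at most $2/\ell$. Lemma 2.2 handles (R3).

Let $I$ consist of the integers $j=\lceil(1+\ell^{-8})^k\rceil\le N/2$, $k\ge0$, and their reflections $N-j$. Then $|I|=O(\ell^8\ln n)$. Every $i\in\{1,\dots,n\}$ has some $j\in I$ with $r_j\le r_i$ and $|i-j|\le r_i/\ell^8$.

Classify the regular vectors by the integers $\lfloor\ell^3u_j/w_j\rfloor$, $j\in I$. Each integer takes at most $2\ell^4+2$ values, so there are at most $2^M$ cells for large $n$. Within a cell, (R1) gives

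$$|u_i-u_i'|\le|u_j-u_j'|+2\ell\sqrt{|i-j|}/N\le3w_i/\ell^3.\qquad∎$$

**Lemma 2.4.** *For large $n$ and every regular $\mathbf u$, there is $\mathbf g\in[0,\infty)^n$ such that*

$$\Pi(\mathbf v)\le\Pi(\mathbf u)\,e^{\langle\mathbf g,\mathbf v-\mathbf u\rangle}\ \text{ for all }\mathbf v,\qquad\langle\mathbf g,\mathbf u\rangle=n,\qquad\langle\mathbf g,\mathbf w\rangle\le4\ell^2.$$

*Proof.* The function $\Pi$ is the CDF of the uniform law on a convex body, so it is log-concave (Prékopa, 1973). It is positive on $(0,\infty)^n$, and $\mathbf u\in(0,1)^n$ by (R2). Let $\mathbf g$ be a supergradient of $\ln\Pi$ at $\mathbf u$. This gives the first claim, and $\mathbf g\ge0$ because $\Pi$ is nondecreasing. By (2), $n\ln c\le(c-1)\langle\mathbf g,\mathbf u\rangle$ for all $c$ near 1, which gives the second claim.

For the third, define on $[0,1]$

$$\rho(s)=\min(s,1-s),\qquad h(s)=\tfrac12\min\big(\rho(s),\sqrt{\rho(s)/n}\big),\qquad\psi(s)=s-h(s).$$

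Then $|h'|\le1/2$, so $\psi$ is an increasing bijection of $[0,1]$. Also $\int_0^1 h'=0$ and

$$2n\int_0^1(h')^2=1+\tfrac14\ln(n/2)\le\ell.$$

Since $1/(1-y)\le1+y+2y^2$ for $|y|\le1/2$, we obtain $\big(\int_0^11/\psi'\big)^n\le e^\ell$.

Let $A=\{\mathbf s\in[0,1]^n:\mathbf s\preceq\mathbf u\}$. Its volume is $\Pi(\mathbf u)$. Applying $\psi$ to each coordinate and changing variables gives $\Pi(\psi(\mathbf u))=\int_A\prod_j\psi'(s_j)\,d\mathbf s$. By the Cauchy–Schwarz inequality,

$$\Pi(\mathbf u)^2\le e^\ell\,\Pi(\psi(\mathbf u))\le e^\ell\,\Pi(\mathbf u)\exp\Big(-\sum_ig_ih(u_i)\Big).$$

Thus $\sum_ig_ih(u_i)\le2\ell$ by (R3). Finally, (R2) gives $h(u_i)\ge w_i/(2\ell)$. ∎

**Theorem 2.5.** *There is a sequence $\varepsilon_n\to0$ such that, for every $n\ge1$ and $\beta\in(0,1)$:*

*(a) every monotone $\beta$-valid bound $B$ has $\alpha^*(B)\le H_n(\beta)$;*

*(b) some monotone $\beta$-valid bound $B$ has $\alpha^*(B)\ge H_n(\beta)-\varepsilon_n$.*

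*Proof of (a).* Suppose $B(\mathbf z)<m(\mathbf z,\mathbf u)$. Let $F$ put mass $u_i-u_{i-1}$ at $z_{(i)}$ for $1\le i\le N$. Then $\mu_F=m(\mathbf z,\mathbf u)$ and $F(z_{(i)})\ge u_i$. By monotonicity, $B(\mathbf X)<\mu_F$ whenever $\mathbf X\preceq\mathbf z$. Validity and (1) now give $\Pi(\mathbf u)\le\beta$. Every event in the definition of $\alpha^*(B)$ is therefore contained in $\{\Pi(\mathbf U)\le\beta\}$. ∎

*Proof of (b).* We may assume that $n$ exceeds an absolute constant. Let $\mathcal G$ be the set of regular $\mathbf u$ with $\Pi(\mathbf u)\le\beta e^{-15/\ell}$. By (3),

$$\mathbb P(\mathbf U\in\mathcal G)\ge H_n(\beta)-\varepsilon_n,\qquad\text{where }\ \varepsilon_n=15/\ell+\mathbb P(\mathbf U\text{ is not regular})\to0.$$

It suffices to construct a monotone $\beta$-valid $B$ with $\alpha^*(B)\ge\mathbb P(\mathbf U\in\mathcal G)$. If $\mathcal G$ is empty, take $B\equiv1$. Otherwise (R3) gives $\beta\ge e^{-\ell}$.

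Choose one vector of $\mathcal G$ from each cell that meets $\mathcal G$. Call these vectors $\mathbf u^1,\dots,\mathbf u^K$, where $K\le2^M$. Let $\mathbf g^1,\dots,\mathbf g^K$ be given by Lemma 2.4.

**Step 1: the tags.** Let $p=\lfloor n/(M+1)\rfloor$, and let $\mathbf e_i$ denote the coordinate vectors. For each $k$ and each $J\subseteq\{1,\dots,M\}$, define

$$\boldsymbol\tau^{k,J}=n^{1/4}\Big(\sum_{j\in J}\mathbf e_{jp}+\frac{M-\sum_{j\in J}u^k_{jp}}{u^k_n}\,\mathbf e_n\Big).$$

This vector is nonnegative. Since $u_n^k\ge1/2$ by (R1), and $w_i\le n^{-1/2}$,

$$\langle\boldsymbol\tau^{k,J},\mathbf u^k\rangle=Mn^{1/4},\qquad\langle\boldsymbol\tau^{k,J},\mathbf w\rangle\le3Mn^{-1/4}.\tag{5}$$

Consider the norm

$$\|\mathbf a\|_*=\frac1n\sum_{i=1}^n\Big|\sum_{j\ge i}a_j\Big|.$$

Suppose $j$ belongs to exactly one of $J$ and $J'$. The tail sums of $\boldsymbol\tau^{k,J}-\boldsymbol\tau^{k,J'}$ are constant on each of the index ranges $((j-1)p,jp]$ and $(jp,(j+1)p]$. The two constants differ by $n^{1/4}$. Hence

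$$\|\boldsymbol\tau^{k,J}-\boldsymbol\tau^{k,J'}\|_*\ge n^{1/4}p/n\ge2n^{1/5}.$$

For $k=1,\dots,K$ in turn, choose a tag $\boldsymbol\tau^k=\boldsymbol\tau^{k,J_k}$ so that $\mathbf a^k=\mathbf g^k+\boldsymbol\tau^k$ satisfies

$$\|\mathbf a^k-\mathbf a^{k'}\|_*\ge n^{1/5}\quad\text{for all }k'<k.\tag{6}$$

This is possible because each earlier vector excludes at most one of the $2^M$ choices. By Lemma 2.4 and (5),

$$\langle\mathbf a^k,\mathbf u^k\rangle=n+Mn^{1/4},\qquad\langle\mathbf a^k,\mathbf w\rangle\le4\ell^2+1.\tag{7}$$

**Step 2: the bound.** Choose $\eta>0$ so small that all the numbers

$$z^k_i=1-\eta\sum_{j\ge i}a^k_j,\qquad t=1-\eta\,(n+Mn^{1/4}+13/\ell)$$

lie in $[0,1]$. Each $\mathbf z^k$ is a sorted sample with gap vector $\eta\mathbf a^k$. By (7),

$$m(\mathbf z^k,\mathbf v)-t=\eta\,\big(13/\ell-\langle\mathbf a^k,\mathbf v-\mathbf u^k\rangle\big)\quad\text{for all }\mathbf v\in\Delta.\tag{8}$$

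Define the monotone bound

$$B(\mathbf x)=\begin{cases}t,&\text{if }\mathbf x\preceq\mathbf z^k\text{ for some }k,\\1,&\text{otherwise.}\end{cases}$$

If $\mathbf u\in\mathcal G$ lies in the cell of $\mathbf u^k$, then

$$\langle\mathbf a^k,\mathbf u-\mathbf u^k\rangle\le3(4\ell^2+1)/\ell^3<13/\ell.$$

By (8), $B(\mathbf z^k)=t<m(\mathbf z^k,\mathbf u)$. This proves $\alpha^*(B)\ge\mathbb P(\mathbf U\in\mathcal G)$.

It remains to prove validity. The bound cannot fail if $\mu_F\le t$, so fix $F$ with $\mu_F>t$ and put $\mathbf v^k=F(\mathbf z^k)$. By (1), the error probability is at most $\sum_k\Pi(\mathbf v^k)$. Call $k$ *active* if $\Pi(\mathbf v^k)>e^{-2M}$. The inactive indices contribute at most $2^Me^{-2M}\le e^{-M}$.

**Step 3: the cost of an active index.** Let $k$ be active. We first show that

$$v^k_i\ge i/n-10Mw_i\quad\text{for all }i.\tag{9}$$

Suppose $y=i-nv_i^k>0$. A binomial variable with parameters $n$ and $v^k_i$ has variance at most $\min(i-y,\,n-i+y)\le r_i+y$. Bernstein's inequality gives

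$$e^{-2M}<\Pi(\mathbf v^k)\le\mathbb P\big(\mathrm{Bin}(n,v_i^k)\ge i\big)\le\exp\Big(-\frac{y^2}{2r_i+3y}\Big).$$

Hence $y\le6M+2\sqrt{Mr_i}\le10M\sqrt{r_i}$, which proves (9).

By (4), (5) and (9),

$$\langle\boldsymbol\tau^k,\mathbf u^k-\mathbf v^k\rangle\le33M^2n^{-1/4}\le1/\ell.$$

By (1), $m(\mathbf z^k,\mathbf v^k)\ge\mu_F>t$, so (8) gives $\langle\mathbf a^k,\mathbf v^k-\mathbf u^k\rangle<13/\ell$. Adding the two inequalities gives $\langle\mathbf g^k,\mathbf v^k-\mathbf u^k\rangle<14/\ell$. By Lemma 2.4,

$$\Pi(\mathbf v^k)\le e^{14/\ell}\,\Pi(\mathbf u^k)\le\beta e^{-1/\ell}.$$

**Step 4: at most one index is active.** Let $k$ be active, and let $F_k$ be the empirical CDF of $\mathbf z^k$. On $[z^k_i,z^k_{i+1})$, with $z^k_N=1$, we have $F_k=i/n$ and $F\ge v^k_i$. Thus (9) gives

$$\int_0^1(F_k-F)_+\le10M\eta\,\langle\mathbf a^k,\mathbf w\rangle.$$

The mean of $F_k$ is $m(\mathbf z^k,(i/n)_{i\le n})$. By (8) and (4),

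$$\int_0^1(F-F_k)=\mu_{F_k}-\mu_F<\mu_{F_k}-t\le\eta\,\big(13/\ell+M\langle\mathbf a^k,\mathbf w\rangle\big).$$

Combining these estimates with (7),

$$\int_0^1|F-F_k|\le\eta\,\big(13/\ell+21M(4\ell^2+1)\big)<\tfrac12\eta\,n^{1/5}.$$

On the other hand, for $k'\ne k$, (6) gives

$$\int_0^1|F_k-F_{k'}|=\frac1n\sum_i|z^k_i-z_i^{k'}|=\eta\,\|\mathbf a^k-\mathbf a^{k'}\|_*\ge\eta\,n^{1/5}.$$

By the triangle inequality, two indices cannot both be active.

The error probability is therefore at most $\beta e^{-1/\ell}+e^{-M}$. This is at most $\beta$, because $\beta(1-e^{-1/\ell})\ge e^{-\ell}/(2\ell)\ge e^{-M}$. ∎

**Corollary 2.6.** *Fix $\alpha\in(0,1)$ and $\kappa>0$. For all sufficiently large $n$:*

*(a) if $\kappa>2\gamma$, every monotone $n^{-\kappa}$-valid bound $B$ satisfies $b^\alpha_B\le B$;*

*(b) if $\kappa<2\gamma$, some monotone $n^{-\kappa}$-valid bound is not dominated by $b^\alpha_T$ for any $T$.*

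*In particular, (a) applies to every $\kappa>2$, and (b) applies to $\kappa=1$.*

*Proof.* By Lemma 2.2, $H_n(n^{-\kappa})$ tends to 0 in case (a) and to 1 in case (b). Apply Theorem 2.5 and Lemma 2.1. ∎

## 3 The Optimal Width

In this section we find how closely a member of the family can approach the mean. Let $E_1,\dots,E_N$ be independent standard exponential variables with partial sums $W_i$, and take $U_i=W_i/W_N$. Put $\xi_j=E_j-1$ and $\bar\xi_k=(\xi_1+\dots+\xi_k)/k$.

Let $\hat\xi_1\le\dots\le\hat\xi_N$ be the slopes of the greatest convex minorant of the partial sums of $\boldsymbol\xi$. This vector is the isotonic regression of $\boldsymbol\xi$. It is constant on consecutive blocks, and on each block it equals the average of $\boldsymbol\xi$. Summation by parts gives

$$\langle\mathbf c,\boldsymbol\xi\rangle\le\langle\mathbf c,\hat{\boldsymbol\xi}\rangle\quad\text{for every nondecreasing }\mathbf c\in\mathbb R^N,\tag{10}$$

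with equality if $\mathbf c$ is constant on the blocks.

We use the following consequence of Theorem 1 of Abramson and Pitman (2011). The block lengths, taken without regard to order, are distributed as the cycle lengths of a uniform permutation of $N$ elements. Given these lengths, the block averages can be generated independently, with the law of $\bar\xi_k$ for a block of length $k$.

For $\lambda\ge0$, put

$$\theta_\lambda=\sqrt{e^\lambda/N},\qquad A_\lambda=\sum_j\min(\hat\xi_j^2,\theta_\lambda^2),\qquad R_\lambda=\sum_j(|\hat\xi_j|-\theta_\lambda)_+.$$

**Lemma 3.1.** *If $f\ge0$ and each $f(\bar\xi_k)$ is square integrable, then*

$$\mathbb E\sum_jf(\hat\xi_j)=\sum_{k=1}^N\mathbb Ef(\bar\xi_k),\qquad\operatorname{Var}\sum_jf(\hat\xi_j)\le\sum_{k=1}^Nk\,\mathbb E\big[f(\bar\xi_k)^2\big].\tag{11}$$

*Moreover,*

$$\mathbb EA_\lambda\le\lambda+1,\qquad\operatorname{Var}A_\lambda\le9(\lambda+1),\qquad\mathbb ER_\lambda\le11/\theta_\lambda,$$

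*and $\mathbb EA_\lambda\ge\lambda-6$ if $\theta_\lambda\le1$.*

*Proof.* The expected number of cycles of length $k$ is $1/k$. The expected number of ordered pairs of distinct cycles with lengths $k$ and $k'$ is at most $1/(kk')$. A block of length $k$ contributes a copy of $kf(\bar\xi_k)$. Expanding the first two moments proves (11).

Write $\theta=\theta_\lambda$. We have $\mathbb E\bar\xi_k^2=1/k$ and $\mathbb E\bar\xi_k^4\le9/k^2$. For $f(y)=\min(y^2,\theta^2)$, it follows that

$$\mathbb Ef(\bar\xi_k)\le\min(1/k,\theta^2),\qquad k\,\mathbb E\big[f(\bar\xi_k)^2\big]\le9\min(1/k,\theta^2).$$

The two upper bounds for $A_\lambda$ follow from $\int_0^N\min(1/x,\theta^2)\,dx=\lambda+1$. For the lower bound, use $f(y)\ge y^2-y^4/(4\theta^2)$ and sum over $\lceil\theta^{-2}\rceil\le k\le N$. The result is at least $\lambda-\ln2-9/2$. Finally, $(|y|-\theta)_+\le\min(|y|,y^4/\theta^3)$, so

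$$\mathbb ER_\lambda\le\int_0^\infty\min\big(x^{-1/2},\,9x^{-2}\theta^{-3}\big)\,dx\le11/\theta.\qquad∎$$

**An explicit ordering.** Let $\tilde\mu$ and $\tilde\sigma^2$ be the mean and variance of the empirical distribution of the $N$ numbers $x_1,\dots,x_n,1$. Put $\tilde\lambda=\ln(1/\tilde\sigma^2)\ge\ln4$, and define

$$B^*(\mathbf x)=\tilde\mu+\frac{\tilde\sigma}{\sqrt N}\Big(\tilde\lambda^{1/2}+C_\alpha\tilde\lambda^{1/3}\Big),$$

with $B^*(\mathbf x)=1$ if $\tilde\sigma=0$.

**Lemma 3.2.** *For each $\alpha\in(0,1)$, the constant $C_\alpha$ can be chosen so that $b^\alpha_{B^*}\le B^*$ for every $n$.*

*Proof.* Use Lemma 3.1, the inequalities of Chebyshev and Markov, and the tightness of $\sqrt N(N/W_N-1)$. They give a constant $C$, depending only on $\alpha$, such that with probability at least $1-\alpha$ all of the following hold:

$$A_{j^2}\le j^2+Cj^{5/3}\quad\text{and}\quad R_{j^2}\le Cj^2e^{-j^2/2}\sqrt N\qquad\text{for all integers }j\ge1,$$

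$$\|\hat{\boldsymbol\xi}\|_2\le C\sqrt N,\qquad|N/W_N-1|\le C/\sqrt N.$$

Indeed, the failure probabilities in the first line are $O(C^{-2}j^{-4/3})$ and $O(C^{-1}j^{-2})$, which are summable. By Lemma 2.1, it suffices to show that on this event $m(\mathbf x,\mathbf U)\le B^*(\mathbf x)$ for all $\mathbf x$.

We may assume $\tilde\sigma>0$. Put $c_i=x_{(i)}-\tilde\mu$ for $1\le i\le N$. Then $\sum_ic_i=0$, $\|\mathbf c\|_2=\tilde\sigma\sqrt N$ and $\|\mathbf c\|_\infty\le1$. Let $\Gamma=\langle\mathbf c,\hat{\boldsymbol\xi}\rangle/\|\mathbf c\|_2$, so that $|\Gamma|\le C\sqrt N$. By (10),

$$m(\mathbf x,\mathbf U)-\tilde\mu=\frac{\langle\mathbf c,\boldsymbol\xi\rangle}{W_N}\le\frac{\tilde\sigma}{\sqrt N}\,\Gamma\,\frac N{W_N}\le\frac{\tilde\sigma}{\sqrt N}\,(\Gamma+C^2).$$

Take $j=\lceil\tilde\lambda^{1/2}\rceil+1$, so that $e^{-j^2/2}\le\tilde\sigma e^{1/2-j}$. Split $\hat{\boldsymbol\xi}$ into its truncation at $\pm\theta_{j^2}$ and the remainder. This gives

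$$\Gamma\le\sqrt{A_{j^2}}+\frac{R_{j^2}}{\tilde\sigma\sqrt N}\le j+\tfrac12Cj^{2/3}+Cj^2e^{1/2-j}.$$

Since $\tilde\lambda>1$, we obtain $\Gamma+C^2\le\tilde\lambda^{1/2}+C_\alpha\tilde\lambda^{1/3}$ for a suitable $C_\alpha$. ∎

We now show that no ordering improves the leading term.

**Theorem 3.3.** *Fix $\alpha,\varepsilon\in(0,1)$. Let $\sigma_n\to0$ with $n\sigma_n^2\ge\ln^8n$ for large $n$, and put*

$$\omega_n=\sigma_n\sqrt{\frac{\ln(1/\sigma_n^2)}n}.$$

*(a) For any distributions $F_n$ on $[0,1]$ with standard deviation $\sigma_n$,*

$$\mathbb P_{F_n}\big(b^\alpha_{B^*}(\mathbf X)\le\mu_{F_n}+(1+\varepsilon)\omega_n\big)\to1.$$

*(b) For any orderings $T_n$, there are distributions $F_n$ on $[0,1]$, with mean $1/2$ and standard deviation $\sigma_n$ for large $n$, such that*

$$\mathbb P_{F_n}\big(b^\alpha_{T_n}(\mathbf X)>\mu_{F_n}+(1-\varepsilon)\omega_n\big)\to1.$$

*Proof.* Write $\sigma=\sigma_n$ and $\lambda=\ln(1/\sigma^2)\to\infty$. Under any $F_n$ as in (a), the variable $(X_1-\mu_{F_n})^2$ has variance at most $\sigma^2$. Since $n\sigma^2\to\infty$, Chebyshev's inequality gives

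$$\tilde\mu=\mu_{F_n}+O_P(\sigma/\sqrt n),\qquad\tilde\sigma=(1+o_P(1))\,\sigma.\tag{12}$$

The same estimates hold for the ordinary sample mean $\bar X$ and sample standard deviation $\hat\sigma$. Part (a) follows from (12) and Lemma 3.2. We prove (b) in three steps.

**Step 1: a distribution aligned with $\mathbf U$.** Let $\mathbf y$ be the truncation of $\hat{\boldsymbol\xi}$ at $\pm\theta$, where $\theta=\theta_\lambda=1/(\sigma\sqrt N)\le1$. It is nondecreasing and constant on the blocks. By Lemma 3.1,

$$\langle\mathbf y,\boldsymbol\xi\rangle=\langle\mathbf y,\hat{\boldsymbol\xi}\rangle\ge\|\mathbf y\|_2^2=A_\lambda=(1+o_P(1))\lambda.$$

Also $|\sum_jy_j|\le|\sum_j\xi_j|+R_\lambda=O_P(\sqrt N)$. Subtracting the average of $\mathbf y$ from each coordinate thus gives a nondecreasing $\mathbf c$ with sum zero and

$$\|\mathbf c\|_2^2=(1+o_P(1))\lambda,\qquad\langle\mathbf c,\boldsymbol\xi\rangle\ge(1-o_P(1))\lambda,\qquad\|\mathbf c\|_\infty\le2\theta.$$

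Put $q_j=\frac12+\sigma\sqrt N\,c_j/\|\mathbf c\|_2$. The empirical distribution of $q_1,\dots,q_N$ has mean $1/2$ and standard deviation $\sigma$, and $|q_j-\frac12|\le2/\|\mathbf c\|_2$. With probability tending to one, $\mathbf q\in[0,1]^N$ and

$$\sum_jq_j(U_j-U_{j-1})=\frac12+\frac{\sigma\sqrt N\,\langle\mathbf c,\boldsymbol\xi\rangle}{\|\mathbf c\|_2\,W_N}\ge\frac12+\Big(1-\frac\varepsilon2\Big)\omega_n.\tag{13}$$

**Step 2: fixing an outcome.** Let $t=\frac12+(1-\varepsilon)\omega_n$. Apply Lemma 2.1 with $B=b^\alpha_{T_n}$. With probability at least $1-\alpha$,

$$\text{every }\mathbf x\text{ with }m(\mathbf x,\mathbf U)>t\text{ satisfies }b^\alpha_{T_n}(\mathbf x)>t.\tag{14}$$

For large $n$, we can therefore fix an outcome $(\mathbf u,\mathbf q)$ for which (R1), (13) and (14) hold and $\mathbf q\in[0,1]^N$. Let $F_n$ be the empirical distribution of $\mathbf q$. It remains to show that a sample $\mathbf X$ from $F_n$ satisfies $m(\mathbf X,\mathbf u)>t$ with probability tending to one.

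**Step 3: sampling from $F_n$.** For $s\in[0,1)$, let $i(s)=NF_n(s)$ and $j(s)=\#\{k:X_k\le s\}$. Writing each mean as one minus the integral of its CDF, and using (R1), we get

$$
\begin{aligned}
m(\mathbf X,\mathbf u)-\sum_kq_k(u_k-u_{k-1})&=\int_0^1\big(u_{i(s)}-u_{j(s)}\big)\,ds\\
&\ge\int_0^1\frac{i(s)-j(s)}N\,ds-\frac\ell N\int_0^1|i(s)-j(s)|^{1/2}\,ds.
\end{aligned}
$$

The first term on the last line is at least $\bar X-\frac12=O_P(\sigma/\sqrt n)$. For the second, $j(s)$ is binomial, and Chebyshev's inequality for $F_n$ gives

$$\mathbb E\big(i(s)-j(s)\big)^2\le nF_n(s)(1-F_n(s))+1\le\frac{n\sigma^2}{(s-1/2)^2}+1.$$

By Jensen's inequality, the subtracted term has expectation at most

$$\frac\ell N\big(3(n\sigma^2)^{1/4}+1\big)\le\frac{4\sigma}{\sqrt n},$$

where we used $\ell\le(n\sigma^2)^{1/4}$. Since $\sigma/\sqrt n=o(\omega_n)$, inequality (13) now gives $\mathbb P(m(\mathbf X,\mathbf u)>t)\to1$. ∎

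## 4 Relationships with Existing Bounds

We apply these results to the two bounds of Section 1.2.

### 4.1 Comparison with Maurer and Pontil

Their bound is

$$b^{\alpha,\mathrm{MP}}(\mathbf X)=\bar X+\sqrt{\frac{2\hat\sigma^2\ln(2/\alpha)}n}+\frac{7\ln(2/\alpha)}{3(n-1)}.$$

**Corollary 4.1.** *Fix $\alpha\in(0,1)$. There is $c_\alpha>0$ such that, for any orderings $T_n$, there are distributions $F_n$ on $[0,1]$ under which, with probability tending to one,*

$$b^\alpha_{T_n}(\mathbf X)-\bar X\ge c_\alpha\sqrt{\ln n}\,\big(b^{\alpha,\mathrm{MP}}(\mathbf X)-\bar X\big).$$

*In particular, for all large $n$, no $b^\alpha_T$ dominates $b^{\alpha,\mathrm{MP}}$.*

*Proof.* Apply Theorem 3.3(b) with $\sigma_n^2=(\ln^8n)/n$, so that $\omega_n\sim\sigma_n\sqrt{(\ln n)/n}$. We have $\bar X-\frac12=o_P(\omega_n)$ and

$$b^{\alpha,\mathrm{MP}}(\mathbf X)-\bar X=(1+o_P(1))\,\sigma_n\sqrt{2\ln(2/\alpha)/n}.\qquad∎$$

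### 4.2 Comparison with Gaffke

Gaffke's bound omits the supremum in the definition of $b_T^\alpha$:

$$G^\beta(\mathbf x)=Q\big(1-\beta,\,m(\mathbf x,\mathbf U)\big).$$

Its threshold exponent is strictly smaller than the worst-case exponent $2\gamma$ of Corollary 2.6.

**Theorem 4.2.** *Fix $\alpha\in(0,1)$ and $\kappa>0$, and let $\beta=n^{-\kappa}$. For all sufficiently large $n$:*

*(a) if $\kappa>1/2$, then $b^\alpha_T\le G^\beta$ for $T=G^\beta$;*

*(b) if $\kappa<1/2$, then no $b^\alpha_T$ dominates $G^\beta$.*

*Proof of (a).* We use the standard change-of-measure method for bounding a tail probability from below, with one tilted law for all samples. Let $f(y)=y-\ln(1+y)\ge0$, and put

$$I=\sum_jf(\hat\xi_j),\qquad V=\sum_j\hat\xi_j^2.$$

If $\Psi$ denotes the digamma function, the moments of the gamma distribution give

$$\mathbb Ef(\bar\xi_k)=\ln k-\Psi(k)=\frac1{2k}+O(k^{-2}),\qquad\operatorname{Var}f(\bar\xi_k)=\Psi'(k)-\frac1k=O(k^{-2}).$$

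By (11), $I=\frac12\ln n+O_P(\sqrt{\ln n})$ and $V=O_P(\ln n)$.

Condition on $\mathbf E$. Let $\mathbf E'$ be an independent copy of $\mathbf E$, with law $\mathbb P'$ and associated vector $\mathbf U'$. Let $\mathbb Q$ be the law under which the $E_j'$ are independent exponential variables with means $1+\hat\xi_j>0$. Under $\mathbb Q$, the variable $\ln(d\mathbb Q/d\mathbb P')$ has mean $I$ and variance $V$. It is therefore at most $I+2\sqrt V$ with $\mathbb Q$-probability at least $3/4$.

For any sample $\mathbf x$, put $c_j=x_{(j)}-m(\mathbf x,\mathbf U)$ for $1\le j\le N$. Then $\langle\mathbf c,\mathbf E\rangle=0$, so (10) shows that $\langle\mathbf c,\mathbf E'\rangle$ has nonnegative mean under $\mathbb Q$. Its law is log-concave, or else a point mass at zero. A real log-concave variable is at least its mean with probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007). Hence

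$$\mathbb P'\big(m(\mathbf x,\mathbf U')\ge m(\mathbf x,\mathbf U)\big)=\mathbb P'\big(\langle\mathbf c,\mathbf E'\rangle\ge0\big)\ge\Big(\frac1e-\frac14\Big)e^{-I-2\sqrt V}.$$

The right side is $n^{-1/2+o_P(1)}$ and does not depend on $\mathbf x$. With probability tending to one it exceeds $\beta$, and then $G^\beta(\mathbf x)\ge m(\mathbf x,\mathbf U)$ for all $\mathbf x$. Thus $\alpha^*(G^\beta)\to0$, and Lemma 2.1 applies. ∎

*Proof of (b).* Let $T_n$ be any orderings. Fix $\kappa'\in(\kappa,1/2)$ and $\varepsilon\in(0,1-\sqrt{2\kappa'})$. Take $F_n$ from Theorem 3.3(b) with $\sigma_n^2=(\ln^8n)/n$.

For a sample $\mathbf x$ with $\tilde\sigma\ge\sigma_n/2$, put

$$c_j=x_{(j)}-\tilde\mu,\qquad h=\tilde\sigma\sqrt{2\kappa'(\ln n)/n},\qquad s=h/\tilde\sigma^2.$$

Both $s$ and $h/\tilde\sigma$ tend to zero uniformly over such samples. By Chernoff's inequality,

$$\mathbb P\big(m(\mathbf x,\mathbf U)>\tilde\mu+h\big)=\mathbb P\Big(\sum_j(c_j-h)E_j>0\Big)\le\prod_j\frac1{1-s(c_j-h)}.$$

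Since $-\ln(1-y)\le y+y^2(\frac12+|y|)$ for $|y|\le\frac12$, the logarithm of this product is at most

$$-sNh+s^2N(\tilde\sigma^2+h^2)\big(\tfrac12+2s\big)=-(\kappa'+o(1))\ln n.$$

Hence $G^\beta(\mathbf x)\le\tilde\mu+h$ for large $n$. By (12), under $F_n$,

$$G^\beta(\mathbf X)\le\tfrac12+\big(\sqrt{2\kappa'}+o_P(1)\big)\,\omega_n.$$

By Theorem 3.3(b), $G^\beta(\mathbf X)<b^\alpha_{T_n}(\mathbf X)$ with probability tending to one. Since the sequence $T_n$ was arbitrary, a dominating member exists for only finitely many $n$. ∎

## Supplementary Material

### A Proof of Lemma 2.2

We use the following special case of Theorems 1.1 and 1.9 in the arXiv version of Mallein and Miłoś (2018). Our $\gamma$ is their $\gamma(1)$.

**Theorem A.1 (Mallein and Miłoś).** *There is a constant $\gamma>1/2$ with the following property. Let $Y$ and $Z$ be independent centered random walks whose steps have the same positive variance and finite exponential moments near zero. Let $D=Y-Z$, $x>0$ and $0<b\le\infty$. Almost surely on the event that $\mathbb P(D_i\ge-x\text{ for all }i\le k\mid Z)>0$ for every $k$,*

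$$\mathbb P\big(D_i\ge-x\text{ for all }i\le k,\ 0<D_k<b\sqrt k\ \big|\ Z\big)=k^{-\gamma+o(1)}.$$

**Exponential walks.** Let $S$ and $W$ be independent walks with standard exponential steps, and let $D$ be either $S-W$ or $W-S$. Theorem A.1 applies after centering and, in the second case, changing signs. Its positivity condition holds almost surely, because $S$ can follow any finite stretch of $W$ within any tolerance. We claim that, almost surely,

$$\mathbb P(D_i\ge0\text{ for all }i\le k\mid W)\le k^{-\gamma+o(1)},\tag{15}$$

$$\mathbb P(D_i\ge0\text{ for all }i\le k,\ D_k\le2\sqrt k\mid W)\ge k^{-\gamma+o(1)}.\tag{16}$$

For (15), take $x=1$ and $b=\infty$. For (16), choose a rational $x$ with $0<2x<\min(1,W_1)$. The event $x<D_1<2x$ has positive conditional probability. Now apply Theorem A.1 with $b=1$ to the walks after their first step, noting that its conclusion holds simultaneously for all rational $x>0$.

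Take $U_i=W_i/W_N$ and $V_i=S_i/S_N$, so that

$$\Pi(\mathbf U)=\mathbb P(V_i\le U_i\text{ for all }i\le n\mid W).$$

Put $\rho=S_N/W_N$, and define the reversed walks $S_i'=S_N-S_{N-i}$ and $W_i'=W_N-W_{N-i}$. Then

$$V_i\le U_i\iff S_i\le\rho W_i,\qquad V_{N-i}\le U_{N-i}\iff S_i'\ge\rho W_i'.$$

Up to time $N$, the reversed walks have the same joint law as the original ones. Thus (15) and (16) hold for them with $o_P(1)$ in place of $o(1)$.

**Lower bound on $\Pi(\mathbf U)$.** Let $k=\lfloor N/2\rfloor$. Given $W$, each event $\{V_i\le U_i\}$ is decreasing in the independent uniform variables whose order statistics form $\mathbf V$. Decreasing events of independent variables are positively correlated (Harris, 1960). Hence

$$\Pi(\mathbf U)\ge\mathbb P(S_i\le\rho W_i\text{ for all }i\le k\mid W)\ \mathbb P(S_i'\ge\rho W_i'\text{ for all }i\le k\mid W).$$

The event in the first factor occurs if

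$$S_i\le W_i\text{ for all }i\le k,\qquad W_k-S_k\le2\sqrt k,\qquad S_N-S_k\ge W_N-W_k+2\sqrt k,$$

because these conditions force $\rho\ge1$. Given $W$, the last condition is independent of the first two. By the central limit theorem, its conditional probability converges in law to a strictly positive random variable. By (16), the first factor is therefore at least $n^{-\gamma+o_P(1)}$.

The second factor is handled in the same way, using the conditions

$$S_i'\ge W_i'\text{ for all }i\le k,\qquad S'_k-W'_k\le2\sqrt k,\qquad S'_N-S'_k\le W'_N-W'_k-2\sqrt k,$$

which force $\rho\le1$. Thus $\Pi(\mathbf U)\ge n^{-2\gamma+o_P(1)}$.

**Upper bound on $\Pi(\mathbf U)$.** Now let $k=\lfloor n/\ln^3n\rfloor$ and $\delta=(\ln n)/\sqrt n$. With probability tending to one, $|W_N-N|\le\frac14\sqrt n\ln n$. On this event, Bernstein's inequality gives $\mathbb P(|\rho-1|>\delta\mid W)\le e^{-c\ln^2n}$ for a constant $c>0$. The first $k$ and last $k$ steps of $S$ are independent, so

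$$\Pi(\mathbf U)\le\mathbb P\Big(\frac{S_i}{1+\delta}\le W_i\ \ \forall i\le k\,\Big|\,W\Big)\ \mathbb P\Big(\frac{S_i'}{1-\delta}\ge W_i'\ \ \forall i\le k\,\Big|\,W\Big)+e^{-c\ln^2n}.$$

Let $L$ be the density of the law of $(S_i/(1\pm\delta))_{i\le k}$ with respect to the law of $(S_i)_{i\le k}$. For fixed $r>1$,

$$\mathbb EL^r=\Big(\frac{(1\pm\delta)^r}{1\pm r\delta}\Big)^k=e^{O(k\delta^2)}\to1.$$

By Hölder's inequality and (15), each of the two conditional probabilities is at most $n^{-\gamma(1-1/r)+o_P(1)}$. Since $r$ is arbitrary, $\Pi(\mathbf U)\le n^{-2\gamma+o_P(1)}$.

**The inequality $\gamma\le1$.** Take $Y$ and $Z$ in Theorem A.1 to have standard Gaussian steps. Let $\mathcal A_k$ be the event that $D_i>0$ for all $1\le i\le k$. Sparre Andersen's formula for symmetric walks with continuous steps gives

$$\mathbb P(\mathcal A_k)=\binom{2k}k4^{-k}\ge\frac1{2\sqrt k}.$$

The steps of $D/\sqrt2$ and $-Z$ form standard Gaussian vectors with coordinatewise correlation $1/\sqrt2$. At this correlation, the reverse hypercontractive inequality of Borell (1982) states that, for bounded $f\ge0$,

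$$\mathbb E\ln\mathbb E[f(D)\mid Z]\ge2\ln\mathbb E\sqrt{f(D)}.$$

Taking $f$ to be the indicator of $\mathcal A_k$ gives $\mathbb E[-\ln\mathbb P(\mathcal A_k\mid Z)]\le\ln(4k)$. By Theorem A.1, $\mathbb P(\mathcal A_k\mid Z)\le k^{-\gamma+o(1)}$ almost surely. Fatou's lemma now gives $\gamma\le1$. ∎
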